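# Deciding convex hull conjectures for finite-state mixed integer sets on paths and trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear descriptions of multi-period sets are usually guessed from short horizons and then proved by an induction designed for the model at hand. We show that a single algorithm can replace these inductions whenever the extreme points and the proposed inequalities are both generated by finite automata. Validity for all horizons then reduces to a finite linear system. If the inequalities are valid and give all facets up to a computable horizon, which is independent of the numerical values involved, then they give all facets for every horizon. For full-dimensional sets, the instances described exactly by a valid family are recognized by a finite automaton. The results hold on trees, and hence for polytopes and inequalities definable in monadic second-order logic on graphs of bounded treewidth. They apply to constant capacity lot-sizing with sales and constant stock bounds when the ratio of stock range to capacity is bounded. Without the assumption on the extreme points, tightness of a time-invariant formulation for all horizons is undecidable, even with one binary variable.

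**Keywords** Convex hull · Lot-sizing with sales · Flow cover inequalities · Finite automata · Treewidth · Decidability

**Mathematics Subject Classification** 90C11 · 90C57 · 68Q45

## 1 Introduction

Here we ask whether an algorithm can decide statements of the form "these inequalities give the convex hull for every number of periods".

Our point of departure is the lot-sizing set with sales of Wolsey and Yaman [21]. With constant stock bounds, and with the sales variables eliminated, it is the set $Y_n$ defined by $s_0=0$ and

$$s_t\le s_{t-1}+x_t,\quad a\le s_t\le b,\quad 0\le x_t\le cz_t,\quad z_t\in\{0,1\}\qquad t\in[1,n], \tag{1}$$

where $[j,t]=\{j,\dots,t\}$. Write $x(T)=\sum_{u\in T}x_u$ and $\lambda_v=\lceil v/c\rceil c-v$. For $a=0$, they obtain $\operatorname{conv}(Y_n)$ by Fourier–Motzkin elimination, one period at a time. For $a<0<b$, after examining small instances, they conjecture that it suffices to add to the linear relaxation the flow cover inequalities

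$$s_t-s_j\le\lambda_{b-a}\left\lfloor\tfrac{b-a}{c}\right\rfloor+x(T)+(c-\lambda_{b-a})\,z([j+1,t]\setminus T), \tag{2}$$

$$s_t\le\lambda_b\left\lfloor\tfrac bc\right\rfloor+x(T)+(c-\lambda_b)\,z([1,t]\setminus T), \tag{3}$$

with $1\le j<t$ and $T\subseteq[j+1,t]$ in (2), and $T\subseteq[1,t]$ in (3).

There are exponentially many extreme points and inequalities, and an inequality may involve every period. However, each of them can be written down from left to right with a bounded amount of memory. We now make this property precise, allowing trees as well as paths.

Fix a finite set of *node types*. A node of type $\sigma$ has $k_\sigma\in\{0,1,2\}$ ordered children and $d_\sigma\ge0$ variables. An *instance* $w$ is a finite rooted tree in which each node $t$ has a type $\sigma(t)$ and a vector of variables $\xi_t\in\mathbb R^{d_{\sigma(t)}}$. Its *height* is the largest number of nodes on a path from the root to a leaf. If no type has two children, instances are paths: the leaf is period 1, the root is period $n$, and the height is the horizon. Types can record a choice of data from a finite list.

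An *automaton* has finitely many states, some of them *final*, and finitely many transitions. A transition has a type $\sigma$, $k_\sigma$ input states and one output state. Parallel transitions are allowed. A *partial run* $\rho$ on $w$ gives each node $t$ a transition $\rho_t$ of type $\sigma(t)$ whose inputs are the outputs at the children of $t$. It is a *run* if the output at the root is final. A set of instances is *regular* if it consists of those on which some fixed automaton has a run.

A *finite-state pair* consists of two automata $\mathcal A$ and $\mathcal B$ with real *labels*. A transition $e$ of $\mathcal A$ of type $\sigma$ carries $g_e\in\mathbb R^{d_\sigma}$, and a transition $f$ of $\mathcal B$ carries $(\pi_f,\beta_f)\in\mathbb R^{d_\sigma}\times\mathbb R$. A run $\rho$ of $\mathcal A$ gives the point $\xi^\rho=(g_{\rho_t})_t$, and a run $\tau$ of $\mathcal B$ gives the inequality

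$$\sum_t\pi_{\tau_t}\xi_t\le\sum_t\beta_{\tau_t}. \tag{4}$$

Let $P_w$ be the convex hull of the points and $Q_w$ the solution set of the inequalities. We call $w$ *feasible* if $P_w\ne\emptyset$. A restriction to a regular set of instances can be built into $\mathcal A$. The pair is *valid* if $P_w\subseteq Q_w$ for all $w$. A valid pair is *complete at* a feasible $w$ if

$$P_w=Q_w\cap\operatorname{aff}(P_w),$$

that is, if every facet of $P_w$ is defined by an inequality (4). For full-dimensional $P_w$ this means $P_w=Q_w$.

The assumption on the points holds, for example, when the variables are uniformly bounded, constraints link only consecutive periods, the data are integers from a finite list, and fixing the integer variables leaves a network flow problem. The extreme points are then integral, and the state can store the variables of one period.

Several lines of earlier work are related.

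1. Many convex hull theorems concern finite-state pairs once their parameters are fixed. Examples are the lot-sizing results of [21] with constant bounds, the min-up/min-down polytopes of Lee et al. [10], and the stable set polytopes of series-parallel graphs treated by Boulala and Uhry [5]. Each has its own proof. General proof techniques, such as that of Bärmann and Schneider [3], still require a construction for each model.
2. Martin et al. [12] derive extended formulations from dynamic programs, and Kolman et al. [9] do so for sets definable in monadic second-order logic on graphs of bounded treewidth. These results give $P_w$ as a projection, but do not tell whether a proposed family describes that projection.
3. For one explicitly given system, recognizing integrality is coNP-complete [15]. Closest to our approach, Joswig and Ziegler [8] show, using homology, that completeness of explicit lists of vertices and facets can be decided from their incidences and the dimension. Proposition 1 is a variant of their idea that automata can check.
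4. Monniaux [14] proves undecidability for a different polyhedral question about unbounded time, namely the existence of polyhedral invariants.

We know of no earlier decision procedure for completeness over all instances of a finite-state pair. We prove the following:

1. for a valid pair, the instances with $P_w=Q_w$ and $P_w$ full-dimensional form a regular set (Theorem 1, which also allows known equations);
2. for a valid pair of any dimension, completeness up to a computable height, independent of the labels, implies completeness at all feasible instances (Theorem 2), so that validity and completeness for all instances are decidable for rational labels (Corollary 1);
3. consequences for $Y_n$ with $(b-a)/c$ bounded, and for graphs of bounded treewidth (Corollaries 2 and 3);
4. undecidability for time-invariant formulations whose extreme points are not assumed to be finite-state (Theorem 3).

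The finite-state assumption is a real restriction. It excludes, for instance, the description of uncapacitated lot-sizing with arbitrary demands in [2]. Also, our height bounds are far too large for computation.

## 2 The faces of $P_w$

Throughout, we add to $\mathcal B$ a separate one-state automaton with labels $(0,1)$. It produces an inequality that is never tight, and it does not change $Q_w$.

The first lemma is the usual argument with shortest path potentials. We discard the states and transitions that occur in no run on any instance; they can be found by a reachability computation.

**Lemma 1** *Let an automaton have real weights $\omega_e$ on its transitions. Every run on every instance has nonnegative total weight if and only if there is a function $\phi$ on the states such that*

$$\omega_e+\sum_i\phi(q_i)-\phi(q)\ge0\quad\text{for each transition $e$ with inputs $q_i$ and output $q$}, \tag{5}$$

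$$\phi(q)\ge0\quad\text{for each final state }q. \tag{6}$$

*In that case, a run has weight zero if and only if its transitions satisfy (5), and its root output satisfies (6), with equality.*

**Proof** The weight of a run is the sum of the left-hand sides of (5) over its nodes, plus the value of $\phi$ at its root output. This proves sufficiency and the last statement.

Conversely, let $\phi(q)$ be the infimum of the weights of partial runs with root output $q$, over all instances. Take a run in which $q$ is the output at some node. Any of these partial runs can replace the part at and below that node, so $\phi(q)$ is finite. Now (5) and (6) follow from the definition. ∎

Apply the lemma to the product of $\mathcal A$ and $\mathcal B$, giving the transition $(e,f)$ weight $\omega_{ef}=\beta_f-\pi_fg_e$. The weight of $(\rho,\tau)$ is the slack of inequality $\tau$ at $\xi^\rho$. If it is zero, we say that $\rho$ and $\tau$ are *tight* for each other.

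**Observation 1** *A pair is valid if and only if (5)–(6) has a solution for the product automaton. In that case there are a set $Z$ of pairs of transitions and a set $Z_0$ of pairs of states such that $\rho$ is tight for $\tau$ exactly when $(\rho_t,\tau_t)\in Z$ for all $t$ and the pair of root outputs lies in $Z_0$.*

We call $(Z,Z_0)$ the *pattern*. It is computable for rational labels. For given automata there are only finitely many possible patterns, whatever the labels.

For the rest of this section, fix a valid pair and a feasible instance $w$. "Run" now means a run of $\mathcal A$, and "inequality" a run of $\mathcal B$. An *arc* is a pair $(t,e)$ consisting of a node and a transition of $\mathcal A$ of its type. We identify a run with its set of arcs.

**Lemma 2** *If each arc of a run $\rho$ belongs to some run that is tight for $\tau$, then $\rho$ is tight for $\tau$.*

**Proof** Give arc $(t,e)$ weight $\omega_{e\tau_t}$. Let $m(t,q)$ be the minimum weight of a partial run on the subtree at $t$ with output $q$. By validity, a tight run attains this minimum on every subtree. Hence each of its arcs $(t,e)$ satisfies

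$$m(t,q)=\omega_{e\tau_t}+\sum_i m(t_i,q_i),$$

where the $t_i$ are the children of $t$, and $e$ has inputs $q_i$ and output $q$. If $t$ is the root, then also $m(t,q)=0$. Summing these equations over the arcs of $\rho$ shows that $\rho$ has weight zero. ∎

For a set $J$ of inequalities, let $F(J)$ be the set of runs that are tight for all of them. Let $\Lambda$ be the family of all sets $F(J)$, ordered by inclusion. It is closed under intersection and contains both the empty set and the set of all runs. Each member consists of all runs whose points lie in a certain face of $P_w$. We can therefore regard $\Lambda$ as part of the face lattice of $P_w$. The pair is complete at $w$ exactly when $\Lambda$ is the whole face lattice.

We say that $G$ *covers* $F$ if $F\subsetneq G$ and no member of $\Lambda$ lies strictly between them. Consider the condition

> **(D)** If $G$ covers $F$ and $H$ covers $G$ in $\Lambda$, then there is $G'\in\Lambda$ with $G'\ne G$ and $F\subsetneq G'\subsetneq H$.

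This condition alone does not imply completeness. Four planes that touch a tetrahedron along the edges of a 4-cycle give the incidences of a square. So we also need to control dimension.

Call a family of runs *triangular* if, for every nonempty subfamily, some inequality is tight for all but exactly one of its members. Removing the exceptional members one at a time shows that this is equivalent to the existence of an ordering $\rho^1,\dots,\rho^k$ and inequalities $\tau^i$ such that $\tau^i$ is tight for $\rho^1,\dots,\rho^{i-1}$ but not for $\rho^i$. Three consequences are immediate.

- The points of a triangular family are affinely independent.
- If $F_i$ is the smallest member of $\Lambda$ containing $\rho^1,\dots,\rho^i$, then $\emptyset=F_0\subsetneq\dots\subsetneq F_k$ and $\rho^i\notin F_{i-1}$.
- Conversely, for any chain $F_0\subsetneq\dots\subsetneq F_k$ in $\Lambda$, any choice of $\rho^i\in F_i\setminus F_{i-1}$ is triangular.

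A triangular family is *maximal* if no run can be added to it without losing this property.

**Proposition 1** *Let $\mathcal T$ be any maximal triangular family. The pair is complete at $w$ if and only if (D) holds and $|\mathcal T|=\dim P_w+1$.*

**Proof** We use two standard facts about polytopes [13]. Every interval of length two in the face lattice has exactly two middle elements. Also, any flag (maximal chain of faces) can be reached from any other by changing one face at a time.

Suppose that (D) holds and $|\mathcal T|=\dim P_w+1$. The chain associated with $\mathcal T$ is then a flag contained in $\Lambda$. If $F,G,H$ are consecutive faces of a flag contained in $\Lambda$, then (D) shows that the other face between $F$ and $H$ also belongs to $\Lambda$. It follows that $\Lambda$ contains every flag, so the pair is complete.

Conversely, suppose that $\Lambda$ is the face lattice. Then (D) holds. If $k=|\mathcal T|\le\dim P_w$, the associated chain $F_0,\dots,F_k$ is not a flag, and there are two cases. If some run lies outside $F_k$, it can be added to $\mathcal T$. Otherwise there is $G\in\Lambda$ with $F_{i-1}\subsetneq G\subsetneq F_i$ for some $i$. The minimality of $F_i$ gives $\rho^i\notin G$, so any run in $G\setminus F_{i-1}$ can be added to $\mathcal T$. Both cases contradict maximality. ∎

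## 3 Convex hull results for the case of known dimension

### 3.1 An encoding

A *decoration* of an instance attaches to each node a symbol from a fixed finite set. Runs, inequalities and sets of arcs are all decorations. A property of decorated instances is *definable* if it can be expressed in monadic second-order logic. This allows tests of the type and decorations of a node, equality of nodes, the child and ancestor relations, Boolean connectives, and quantifiers over nodes and over further decorations.

We use the theorem of Doner [7] and Thatcher and Wright [20]: the decorated instances with a definable property form a regular set, and an automaton for this set can be computed from the formula. We also use that regular sets are effectively closed under Boolean operations and under forgetting a decoration.

By Lemma 2, one decoration suffices to specify a member of $\Lambda$. A triangular family is harder to specify, because its number of runs is unbounded. We compress it as follows.

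A *pointer system* gives each node $t$ two partial maps with values among the transitions of $\mathcal A$ of type $\sigma(t)$. The transition $\operatorname{down}_t(q)$ has output $q$, and $\operatorname{up}_t(i,q)$ has $i$th input $q$. A run $\rho$ is *generated* by the arc $\alpha=(t,e)$ if:

- $\rho_t=e$;
- at each proper ancestor $v$ of $t$, $\rho_v=\operatorname{up}_v(i,q)$, where the subtree at the $i$th child of $v$ contains $t$ and $q$ is the output at that child;
- at each remaining node $v$, $\rho_v=\operatorname{down}_v(q)$, where $q$ is the state that the transition at its parent requires from $v$.

An arc generates at most one run, denoted $\rho^\alpha$. A *code* is a pointer system together with a set $S$ of arcs, each of which generates a run. Its *family* is $(\rho^\alpha)_{\alpha\in S}$. A code is a single decoration.

**Proposition 2** *For a valid pair, every feasible instance has a code whose family is maximal triangular.*

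**Proof** Let $\emptyset=F_0\subsetneq\dots\subsetneq F_k$ be a longest chain in $\Lambda$. Then no triangular family has more than $k$ members. Let $D_i$ be the union of the runs in $F_i$. By Lemma 2, $F_i$ is exactly the set of runs contained in $D_i$. So we can choose $\alpha_i\in D_i\setminus D_{i-1}$ for $i\in[1,k]$.

Consider a pair $(t,q)$ such that some run has output $q$ at $t$. Choose such a run in $F_i$ with $i$ as small as possible. Let $\operatorname{down}_t(q)$ be its transition at $t$. If $t$ is the $j$th child of $v$, let $\operatorname{up}_v(j,q)$ be its transition at $v$.

An arc of $D_i$ lies on a run of $F_i$. Hence the pointers that continue it upwards and downwards are defined and give arcs of $D_i$. Following the pointers from $\alpha_i$ therefore gives a partial run contained in $D_i$. Its root output is final, since its root arc lies on a run. Thus $\rho^{\alpha_i}\in F_i\setminus F_{i-1}$, and $S=\{\alpha_1,\dots,\alpha_k\}$ gives a triangular family with $k$ members. ∎

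**Proposition 3** *For a valid pair, the following are definable: feasibility, condition (D), being a code with a triangular family, and being a code with a maximal triangular family. The formulas depend on the labels only through the pattern.*

**Proof** Being a run or an inequality is a local condition, and by Observation 1 so is tightness. Feasibility says that a run exists.

For a set $D$ of arcs, let $[D]$ be the set of runs contained in $D$. Call $D$ *closed* if $[D]$ contains every run that is tight for all the inequalities that are tight on all of $[D]$. This is definable. If $D$ is closed, then $[D]\in\Lambda$, and by Lemma 2 every member of $\Lambda$ arises in this way. The relation $[D]\subseteq[D']$ is also definable. As (D) involves only inclusion and quantifiers over $\Lambda$, it is definable.

The relation "$\rho$ is generated by $\alpha$" is definable, and hence so are being a code and the relation "$\rho^\alpha$ is tight for $\tau$". Triangularity says that for each nonempty $S'\subseteq S$ there is an inequality $\tau$ for which this last relation fails for exactly one $\alpha\in S'$. Triangularity of the family enlarged by one further run is expressed in the same way. Quantifying over that run expresses maximality. ∎

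### 3.2 Recognition

Let $\delta(w)=\delta_0+\sum_t\delta_{\sigma(t)}$ for given integers $\delta_0$ and $\delta_\sigma$. The hypothesis on $\delta$ below is automatic when $\delta(w)$ is the number of variables. Other choices allow for known independent equations, such as flow conservation.

**Theorem 1** *Suppose that the pair is valid and that $\dim Q_w\le\delta(w)$ for every feasible $w$. Then the set of feasible instances with $P_w=Q_w$ and $\dim P_w=\delta(w)$ is regular. For rational labels, an automaton for this set can be computed.*

**Proof** We claim that a feasible $w$ belongs to the set if and only if (D) holds and some code has a triangular family with $\delta(w)+1$ members. Necessity follows from Propositions 1 and 2. For sufficiency, such a family gives

$$\delta(w)\le\dim P_w\le\dim Q_w\le\delta(w).$$

So the family is maximal and $\operatorname{aff}(P_w)=\operatorname{aff}(Q_w)$. Proposition 1 gives $P_w=Q_w$.

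It remains to recognize the equation $|S|=\delta(w)+1$. By Proposition 3, there is an automaton for the feasible instances decorated by a code with a triangular family. Give a transition weight $\delta_\sigma-j$ if it reads a node of type $\sigma$ carrying $j$ arcs of $S$. Add $\delta_0+1$ at the root. To do so, copy each transition with a final output to one leading to a new state, which becomes the only final state and is not an input of any transition.

The total weight is $\delta(w)+1-|S|$. It is always nonnegative, by affine independence. By Lemma 1, the decorated instances of weight zero form a regular set. Now forget the code and intersect with the instances satisfying (D). Every step is effective once the pattern is known. ∎

In particular, for a fixed pair, membership in this set can be tested in linear time. If instances are paths and all periods after the first have the same type, the horizons in the set form an eventually periodic sequence.

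## 4 Convex hull results for the case of arbitrary dimension

We now drop the hypothesis on the dimension. If (D) holds but the pair is not complete, then some point is affinely independent of a maximal triangular family. We show that such a witness can be shortened.

### 4.1 A linear system

Decorate $w$ with a code and one further run $\rho^0$. The points $\xi^{\rho^0}$ and $\xi^{\rho^\alpha}$, $\alpha\in S$, are affinely independent if and only if

$$\eta^0\xi^{\rho^0}+\sum_{\alpha\in S}\eta_\alpha\xi^{\rho^\alpha}=0,\qquad \eta^0+\sum_{\alpha\in S}\eta_\alpha=0 \tag{7}$$

has only the zero solution. To write (7) locally, we introduce a copy $\eta^0_t$ of $\eta^0$ at each node, and the following sums of the multipliers $\eta_\alpha$:

- $p_{tq}$ is the sum over those $\alpha$ in the subtree at $t$ for which $\rho^\alpha$ has output $q$ at $t$;
- $r_{tq}$ is the same sum over those $\alpha$ outside that subtree;
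- $\mu_{te}$ is the sum over all $\alpha$ with $\rho^\alpha_t=e$;
- $\nu_{te}$ is the part of $\mu_{te}$ that comes from $\alpha$ in the subtree at $t$.

Put $\eta_{(t,e)}=0$ for $(t,e)\notin S$. The equations of a node $t$ with children $t_i$ are, for all $e$, $q$ and $i$,

$$\nu_{te}=\eta_{(t,e)}+\sum_{(i,q):\,\operatorname{up}_t(i,q)=e}p_{t_iq},\qquad p_{tq}=\sum_{e\text{ with output }q}\nu_{te}, \tag{8}$$

$$\mu_{te}=\nu_{te}+\sum_{q:\,\operatorname{down}_t(q)=e}r_{tq},\qquad r_{t_iq}=-p_{t_iq}+\sum_{e\text{ with $i$th input }q}\mu_{te}, \tag{9}$$

$$\eta^0_{t_i}=\eta^0_t,\qquad \eta^0_t\,g_{\rho^0_t}+\sum_e\mu_{te}g_e=0. \tag{10}$$

At the root $t$ we add

$$r_{tq}=0\ \text{ for all }q,\qquad \eta^0_t+\sum_qp_{tq}=0. \tag{11}$$

Given the $\eta_\alpha$, equations (8) determine $\nu$ and $p$ from the leaves upwards. Then (9) and the first part of (11) determine $\mu$ and $r$ from the root downwards. By the definition of a generated run, the sums listed above satisfy these equations, so they are the values obtained. The remaining equations are then (7). Hence (8)–(11) has only the zero solution exactly when (7) does.

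Let $y_t=(p_{t\cdot},r_{t\cdot},\eta^0_t)\in\mathbb R^m$, where $m$ is one more than twice the number of states of $\mathcal A$. The equations (8)–(10) of a node depend only on its type and decoration. They involve $y_t$, the vectors $y_{t_i}$, and variables that occur at no other node.

### 4.2 Shortening an instance

The next proof uses the exterior algebra method of Lovász [11]. It plays the role of the dimension argument for weighted automata [18].

**Lemma 3** *Consider a set of instances decorated by a code and a run, recognized by an automaton with $N$ states. If (8)–(11) has only the zero solution for some member of the set, then this is so for a member of height at most $N2^m$.*

**Proof** Take such a member with the fewest nodes, and fix a run of the recognizing automaton on it. For a node $t$, call the equations (8)–(10) of the nodes in its subtree the *inner system*. Call all other equations, including (11), the *outer system*. The two systems share only the variables $y_t$. Let $L_t$ and $K_t$ be the subspaces of values taken by $y_t$ in solutions of the inner and the outer system, respectively.

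The whole system has only the zero solution if and only if:

(a) the only inner solution with $y_t=0$ is zero;

(b) the only outer solution with $y_t=0$ is zero;

(c) $K_t\cap L_t=\{0\}$.

Let $v$ be a proper descendant of $t$ at which the automaton has the same output state. Replacing the subtree at $t$ by the subtree at $v$ gives a smaller member of the set. This member inherits (a) from $v$ and (b) from $t$. By minimality, $K_t\cap L_v\ne\{0\}$.

If the height exceeds $N2^m$, some path from the root contains $h>2^m$ nodes with the same output state. Number them from the top. Their subspaces satisfy $K_i\cap L_i=\{0\}$, and $K_i\cap L_j\ne\{0\}$ for $i<j$.

Let $\kappa_i$ and $\ell_i$ be the exterior products of bases of $K_i$ and $L_i$, an empty product being 1. Then $\kappa_i\wedge\ell_i\ne0$, and $\kappa_i\wedge\ell_j=0$ for $i<j$. Suppose that $\sum_j\gamma_j\ell_j=0$ and that $i$ is the first index with $\gamma_i\ne0$. Multiplying by $\kappa_i$ gives a contradiction. So $\ell_1,\dots,\ell_h$ are linearly independent. This is impossible, since the exterior algebra of $\mathbb R^m$ has dimension $2^m$. ∎

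**Theorem 2** *From the automata $\mathcal A$ and $\mathcal B$ without their labels, one can compute an integer $H$ with the following property. For every choice of real labels that makes the pair valid, if the pair is complete at all feasible instances of height at most $H$, then it is complete at all feasible instances.*

**Proof** For each possible pattern, the formulas of Proposition 3 give two automata. The first, with $N_1$ states, recognizes the feasible instances that violate (D). The second, with $N_2$ states, recognizes the instances decorated by a run and by a code with a maximal triangular family. Let $H$ be the maximum of $N_1$ and $N_22^m$ over all patterns.

Fix valid labels, take the two automata for their pattern, and suppose that the pair is not complete at a feasible $w$.

If (D) fails at $w$, then it fails at a feasible instance of height at most $N_1$, since a state repeated along a path allows the instance to be shortened. By Proposition 1, the pair is not complete there.

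If (D) holds at $w$, take the code of Proposition 2. By Proposition 1, its family has at most $\dim P_w$ members. So some run $\rho^0$ gives a point outside their affine hull, and (8)–(11) has only the zero solution. Lemma 3 gives an instance $w'$ of height at most $N_22^m$ that has a maximal triangular family and a point affinely independent of it. This family has at most $\dim P_{w'}$ members. By Proposition 1, the pair is not complete at $w'$. ∎

### 4.3 Extensions

Call a pair *correct* if it is valid and complete at every feasible instance.

**Corollary 1**

(i) *For rational labels, correctness is decidable.*

(ii) *If the labels are polynomials with rational coefficients in finitely many real parameters, the parameter values for which the pair is correct form a computable semialgebraic set.*

(iii) *There is a procedure that, given $\mathcal A$ with rational labels, finds a $\mathcal B$ with rational labels that makes the pair correct, whenever one exists.*

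**Proof** By Observation 1 and Theorem 2, correctness is equivalent to solvability of (5)–(6) together with completeness at the finitely many feasible instances of height at most $H$. This is a first-order statement about the labels over the reals. So (i) and (ii) follow from Tarski's effective quantifier elimination [19]. For (iii), enumerate the candidates and apply (i). ∎

## 5 Convex hull results for lot-sizing and for graphs of bounded treewidth

### 5.1 Constant capacity lot-sizing with sales

**Corollary 2** *For every positive integer $K$ one can compute $n_0(K)$ with the following property. Let $a<0<b$ and $c>0$ be reals with $b-a\le Kc$. If (2), (3) and the linear relaxation of (1) describe $\operatorname{conv}(Y_n)$ for all $n\le n_0(K)$, then they do so for all $n$.*

**Proof** Consider an extreme point. Each $x_t$ is an endpoint of its range given $s$ and $z$, so $x_t\in\{0,c,s_t-s_{t-1}\}$. We claim that each $s_t$ lies in $\Gamma=(\{0,a,b\}+c\mathbb Z)\cap[a,b]$.

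If not, take a maximal interval of periods around $t$ whose stocks are congruent to $s_t$ modulo $c$, and shift these stocks by $\pm\varepsilon$. Any difference $s_u-s_{u-1}$ that changes is not a multiple of $c$. If it equals $x_u$, then $0<x_u<c$ and we shift $x_u$ with it. Otherwise the constraint $s_u-s_{u-1}\le x_u$ is slack. Both shifts are feasible for small $\varepsilon$, a contradiction.

Let $\mathcal A$ have state set $\Gamma$, with all states final. It has a transition from $s$ to $s'$ with label $(s',x,z)$ for each feasible choice with $x\in\{0,c,s'-s\}$. The transitions for period 1 use $s=0$. As $|\Gamma|\le3(K+1)$, the unlabelled automaton belongs to a finite list computable from $K$.

Inequalities (2) need three states, recording whether the current period is before, inside or after $[j,t]$. Period $j$ contributes $-s_j$ to the left-hand side. Each $u\in[j+1,t]$ contributes either $-x_u$ or $-(c-\lambda_{b-a})z_u$. Period $t$ also contributes $s_t$ and the right-hand side. Inequalities (3) and the constraints of the relaxation are generated in the same way.

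To check validity of (2), let $k=z([j+1,t]\setminus T)$. If $k\le\lfloor(b-a)/c\rfloor$, it follows from $s_t-s_j\le x(T)+ck$. Otherwise it follows from $s_t-s_j\le b-a$. The argument for (3) is the same.

Finally, $\operatorname{conv}(Y_n)$ is full-dimensional. Its section at $z=\mathbf 1$ has interior points, and $s=x=0$ is feasible for every $z$. Apply Theorem 2 and take the largest $H$ over the finite list. ∎

We have not carried out this finite check, so the corollary does not by itself settle the conjecture of [21].

### 5.2 Graphs of bounded treewidth

Here formulas are monadic second-order formulas about a graph, with quantifiers over vertices, edges and sets of them. Let $\mathcal G$ be the class of graphs of treewidth at most $k$ that satisfy a given sentence. Let $U$ denote the vertex set, the edge set or their union. Let $P(G)$ be the convex hull of the incidence vectors of the sets $X\subseteq U$ that satisfy a given formula. Let $Q(G)$ be defined by finitely many families of the form

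$$\sum_{i=1}^p\pi_i\,\xi(W_i\cap U)\le\beta_0+\sum_{i=1}^p\beta_i|W_i|\qquad\text{for all }(W_1,\dots,W_p)\text{ satisfying }\psi, \tag{12}$$

each with its own formula $\psi$ and fixed rationals $\pi_i$ and $\beta_i$.

**Corollary 3**

(i) *Given these data, it is decidable whether $P(G)=Q(G)\cap\operatorname{aff}(P(G))$ for all $G\in\mathcal G$ with $P(G)\ne\emptyset$.*

(ii) *Fix data for which $P(G)$ is full-dimensional and contained in $Q(G)$ for all $G\in\mathcal G$. Then one can test in linear time whether a given $G\in\mathcal G$ satisfies $P(G)=Q(G)$.*

**Proof** We use the following standard facts [1, 4, 6]. The graphs of treewidth at most $k$ are encoded by a regular set of binary trees over finitely many types, with the vertices and edges in bijection with the nodes of certain types. An encoding can be found in linear time. Each formula about the graph translates effectively into a formula about its encoding.

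Put $d_\sigma=1$ for types representing elements of $U$, and $d_\sigma=0$ otherwise. Take an automaton for the encodings of graphs in $\mathcal G$ decorated by an admissible set $X$. Using the membership bit of each transition as its label gives $\mathcal A$.

Likewise take an automaton for $\psi$. Its transition at a node knows which $W_i$ contain the corresponding element, so it can be labelled by that element's contributions to the two sides of (12). Charge $\beta_0$ at the root, as in the proof of Theorem 1. The disjoint union over the families gives $\mathcal B$. Now (i) follows from Corollary 1 and (ii) from Theorem 1. ∎

For example, the stable set polytope is full-dimensional, and the bound, edge and odd cycle inequalities have the form (12). The graphs for which these inequalities suffice are called $t$-perfect. By (ii), $t$-perfection can be recognized in linear time on graphs of bounded treewidth. The theorem of [5] is an instance of the question in (i) with $k=2$.

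## 6 Undecidability without the finite-state assumption

A *time-invariant formulation* consists of three rational linear systems. The first constrains $\xi_0$, the second constrains $(\xi_{t-1},\xi_t)$ for each $t\in[1,n]$, and the third constrains $\xi_n$ and some terminal variables. Let $R_n$ be the resulting polyhedron, and let $X_n$ be the set of its points at which the designated binary variables are integer. The inequalities are finite-state, but the extreme points need not be.

**Theorem 3** *It is undecidable whether a time-invariant formulation satisfies $R_n=\operatorname{conv}(X_n)$ for all $n\ge1$. This holds even when there is a single binary variable and $\operatorname{aff}(R_n)=\operatorname{aff}(X_n)$ for all $n$.*

**Proof** We reduce from the Post correspondence problem, which is undecidable [17], using the matrix encoding of Paterson [16]. Let $(f_j,g_j)$, $j\in[1,k]$, be pairs of nonempty words over $\{1,2\}$, also read as decimal numbers. Put

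$$A_j=\begin{pmatrix}10^{|f_j|}&0&f_j\\0&10^{|g_j|}&g_j\\0&0&1\end{pmatrix},\qquad y_0=\begin{pmatrix}0\\0\\1\end{pmatrix}.$$

A sequence $j_1,\dots,j_n$ is a solution exactly when the first two entries of $A_{j_n}\cdots A_{j_1}y_0$ agree.

Let $B=4\sum_j\|A_j\|_\infty$, $M_0=2$ and $h_0=0$. Period $t$ has variables $y_t$, $M_t$, $h_t$, and nonnegative variables $\mu_t^j\in\mathbb R$ and $p_t^j,q_t^j\in\mathbb R^3$ for $j\in[1,k]$. Its constraints are

$$\sum_j\mu_t^j=M_{t-1},\qquad\sum_jp_t^j=M_{t-1}\mathbf 1+y_{t-1},\qquad\sum_jq_t^j=M_{t-1}\mathbf 1-y_{t-1}, \tag{13}$$

$$y_t=\sum_jA_j(p_t^j-\mu_t^j\mathbf 1),\qquad M_t=BM_{t-1},\qquad h_t=B\Big(8^{3k}h_{t-1}+\sum_{i=1}^{3k}8^{i-1}\Delta_{ti}\Big), \tag{14}$$

where $\Delta_{t1},\dots,\Delta_{t,3k}$ are the entries of the vectors $p_t^j+q_t^j-2\mu_t^j\mathbf 1$. Let $C_n$ be the polytope so defined.

*The vertices of $C_n$.* If $\|y_{t-1}\|_\infty\le M_{t-1}/2$, then $\|p^j_t-\mu^j_t\mathbf 1\|_\infty\le2M_{t-1}$, and hence $\|y_t\|_\infty\le M_t/2$. By induction this bound holds throughout $C_n$. So all $7n$ right-hand sides in (13) are positive.

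After elimination of $y$, $M$ and $h$, there remain $7n$ equations in nonnegative variables. A vertex therefore has exactly one positive term in each sum of (13). Conversely, each choice of one term per sum determines a unique feasible point by forward substitution. This point is a vertex, and it is integral.

*Detecting a solution.* At a vertex, the $\Delta_{ti}$ of period $t$ all vanish exactly when its seven sums select the same index $j$. In that case $y_t=A_jy_{t-1}$. Moreover, each nonzero $\Delta_{ti}/M_{t-1}$ has absolute value between $1/2$ and $2$.

By (14), $h_n/M_n$ is the sum of these numbers multiplied by distinct nonnegative powers of 8. If one of them is nonzero, comparing the leading term with the rest gives

$$|h_n|/M_n\ge\tfrac12-\tfrac27=\tfrac3{14}.$$

Let $v=10h_n+y_{n1}-y_{n2}$. Since $|y_{n1}-y_{n2}|\le M_n$, a vertex has $v=0$ exactly when all $\Delta_{ti}$ vanish and $y_{n1}=y_{n2}$. Thus $C_n$ has a vertex with $v=0$ if and only if there is a solution of length $n$.

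*The binary variable.* Define $R_n$ by adding terminal variables $z$ and $r$ with

$$0\le z\le1,\qquad r\ge v+\tfrac12-z,\qquad r\ge z-v-\tfrac12, \tag{15}$$

and let $z$ be binary in $X_n$. Every point of $C_n$ extends with either value of $z$ and all large $r$, so the affine hulls agree. The only recession direction increases $r$. Hence $R_n=\operatorname{conv}(X_n)$ if and only if no vertex of $R_n$ has $0<z<1$.

At such a vertex both constraints on $r$ are tight, since otherwise $(z,r)$ could be perturbed in two opposite directions. So $r=0$ and $z=v+\frac12$. A point with these values and with $0<z<1$ is a vertex exactly when its projection is a vertex of $C_n$. As $v$ is then an integer, it equals zero. Therefore $R_n\ne\operatorname{conv}(X_n)$ if and only if there is a solution of length $n$. ∎

Each single horizon can be checked, so no computable bound like that of Theorem 2 exists for these formulations.

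The same matrices explain why completeness is defined relative to the affine hull.

**Observation 2** *For valid finite-state pairs with rational labels and no hypothesis on dimension, it is undecidable whether $P_w=Q_w$ for all feasible $w$.*

Indeed, take a leaf followed by $n\ge1$ periods of types $j_1,\dots,j_n\in[1,k]$, and let $P_w=\{0\}$. Define $Q_w$ by $y_{01}=y_{02}=0$, $y_t=A_{j_t}y_{t-1}$ for $t\in[1,n]$, and $y_{n1}=y_{n2}$. Then $Q_w\ne\{0\}$ exactly when $j_1,\dots,j_n$ is a solution.

## 7 Final remarks

For finite-state pairs, Theorem 2 justifies in principle the practice of testing a valid family on short horizons. However, the bound obtained from the proof is an iterated exponential, and no polynomial bound is possible.

To see the latter, let every $P_w$ be the interval $0\le\xi\le1$. Let $\mathcal B$ always generate $\xi\ge0$, and let it generate $\xi\le1$ whenever one of the first $k$ primes does not divide $n$. The number of states is of the order of the sum of these primes, while the first failure occurs at their product. It would be useful to determine the true order of $H$, and to find a version of Proposition 3 that is efficient enough to implement.

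Two further questions remain. The first is whether the results extend to demands that vary freely with time, or to an unbounded ratio $(b-a)/c$. The faces then no longer have the encoding provided by Lemma 2. The second concerns the procedure of Corollary 1(iii), which does not stop when there is no description to find.

**Question:** Given $\mathcal A$ with rational labels, is it decidable whether some finite-state family of inequalities is valid and complete at every feasible instance?
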